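# REGIONS OF STABILITY AND AUXILIARY VARIABLES IN INPUT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Summary.* The regions of stability of Huang and Zlobec depend on how a convex model is written. We determine how far they can be enlarged by passing to new variables through an input-dependent affine substitution, with bounded feasible sets at the reference input. If the feasible set there is a polytope with $v$ vertices and codimension $r\ge1$, then every region of stability can be brought into their region $Z$, and the worst case takes exactly $v+r-1$ variables. For every other compact convex set without interior, there is a stable two-input model for which no number of variables suffices.

For bilinear models with $p\ge2$ inputs, in which the input affects every implicit equality on the reference feasible set, Slater's condition can be restored on a cone around each interior direction of $Z$ with $r(2p-1)$ additional variables. This number is optimal in the worst case for all such $r$ and $p$. In our extremal models the substitution can be neither Lipschitz nor semialgebraic, however many variables are used.

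*Keywords:* Region of stability, point-to-set mapping, Slater's condition, auxiliary variables, lower bound.

## 1. INTRODUCTION

We work with the convex model

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le0,\quad i\in\mathscr P,\quad\theta\in I .$$

Here $x\in\mathbb R^n$, the set $\mathscr P$ is finite, $I\subset\mathbb R^p$ is convex, and the functions are continuous and convex in $x$. The model is *linear* if its constraints are affine in $x$, and *bilinear* if they are also affine in $\theta$.

We fix an input $\theta^*$ and assume throughout that the feasible set $F(\theta^*)$ is nonempty and bounded. A set $S$ with $\theta^*\in S\subset I$ is a *region of stability* if $F$ is lower semicontinuous at $\theta^*$ relative to $S$. Since $F$ is closed at $\theta^*$ and has convex values, this means that $F(\theta)\to F(\theta^*)$ along $S$ in the Hausdorff metric. Only the part of $S$ near $\theta^*$ will matter.

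Let $\mathscr P^=(\theta)$ index the constraints that vanish on all of $F(\theta)$, and let $\mathscr P^<(\theta)$ index the others. Let $F^=(\theta)$ be the common zero set of the former. With $J(\theta)=\mathscr P^=(\theta^*)\setminus\mathscr P^=(\theta)$, put

$$\begin{aligned}
R_2(\theta^*)&=\{\theta\in I: f^i(x,\theta)\le0\ \text{ for } x\in F^=(\theta),\ i\in J(\theta)\},\\
R_4(\theta^*)&=\{\theta\in I: f^i(x,\theta)\le0\ \text{ for } x\in F(\theta^*),\ i\in J(\theta)\},\\
Z(\theta^*)&=\{\theta\in R_4(\theta^*):F(\theta^*)\subset F^=(\theta)\}.
\end{aligned}$$

If $F^=$ is lower semicontinuous at $\theta^*$, then $R_2$ is a region of stability [10]. Huang and Zlobec [6] showed that $R_4$ is one too if, in addition, $F(\theta^*)$ has interior points, and that $Z$ always is one. Every region in their paper lies in one of these three. In particular, $Z$ contains $M(\theta^*)=\{\theta\in I:F(\theta^*)\subset F(\theta)\}$. They state their differential optimality condition and marginal value formula on smaller regions.

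All these regions depend on the description of the model. For the constraint $|x-\theta|\le0$ we have $Z(\theta^*)=\{\theta^*\}$, but the substitution $x=y+\theta$ turns $Z(\theta^*)$ into $I$. One may therefore hope to extend the results of [6] to all stable perturbations by rewriting the model.

1.1. **Definition.** *A reformulation on $S$ with $N$ variables consists of affine maps $T_\theta:\mathbb R^N\to\mathbb R^n$ and finitely many constraints $g^j(y,\theta)\le0$, convex in $y\in\mathbb R^N$, given for $\theta\in S$ near $\theta^*$. Writing $G(\theta)$ for the new feasible set, we require that*

(i) $T_\theta G(\theta)=F(\theta)$;

(ii) *$G(\theta^*)$ is bounded;*

(iii) *$T_\theta$ is continuous at $\theta^*$, and each $g^j$ is continuous at all points $(y,\theta^*)$.*

*The reformulation is continuous if its data are continuous throughout. It is a Slater reformulation if some $y$ satisfies $g^j(y,\theta^*)<0$ for all $j$.* ■

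This covers changes of coordinates, redundant constraints and auxiliary variables. The new objective $f^0(T_\theta y,\theta)$ is convex and has the same optimal value. Condition (ii) keeps the optimal set at $\theta^*$ bounded, as [6] requires.

1.2. **Definition.** *A reformulation certifies $S$ if, near $\theta^*$, the set $S$ is a finite union of sets $S'\ni\theta^*$, on each of which the new model satisfies one of the following:*

(a) $S'\subset Z(\theta^*)$;

(b) *$S'\subset R_2(\theta^*)$, the mapping $G^=$ is lower semicontinuous at $\theta^*$ relative to $S'$, and $G^=(\theta^*)$ is an affine set;*

(c) *$S'\subset R_4(\theta^*)$, the mapping $G^=$ is lower semicontinuous at $\theta^*$ relative to $S'$, and $G(\theta^*)$ has interior points.* ■

A Slater reformulation satisfies (a). The set $G^=(\theta^*)$ is affine whenever the constraints are linear or analytic in $y$. Some such restriction is needed in (b), because the single constraint $\operatorname{dist}(x,F(\theta))\le0$ gives $G^==F$ and $R_2=R_4=S$. The test would then merely restate stability. The same constraint gives (c) when $F(\theta^*)$ has interior points, so our concern is with feasible sets of positive codimension.

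Slater's condition can be restored for a single program by facial reduction, which lowers the dimension [4]. The obstructions below come from the dependence on $\theta$. To our knowledge, lower bounds of this kind have not appeared in the theory of regions of stability (see [12]).

Several of our tools come from other subjects. Rank arguments for extended formulations go back to Yannakakis [11], who counts the inequalities of one polytope. We count variables and admit arbitrary convex constraints. Interpolation at the vertices of a simplex is familiar from affine decision rules [3], whose exactness without auxiliary variables was characterized by Leclère [8]. Dimension bounds for convex bodies with prescribed sections go back to Bessaga and Klee [7]. The pairing of a Sard theorem with an Assouad embedding follows Hajłasz [5].

Section 2 contains two lemmas. In Section 3 we determine the feasible sets for which every region of stability can be certified, and the exact worst-case cost. In Section 4 we bound from below the cost of passing from $Z$ to Slater's condition, and Section 5 attains that bound. Section 6 compares the resulting classes.

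## 2. TWO LEMMAS ON REFORMULATIONS

From now on $Q=G(\theta^*)$.

2.1. **Lemma.** *Suppose that a reformulation certifies $S$. Then there are affine maps $B_\theta:\operatorname{aff}Q\to\mathbb R^N$, tending to the inclusion as $\theta\to\theta^*$, such that each $y\in\operatorname{ri}Q$ satisfies $B_\theta y\in G(\theta)$ for all $\theta\in S$ sufficiently close to $\theta^*$. In particular, $G(\theta)\to Q$. For a Slater reformulation, $B_\theta$ can be taken to be the identity of $\mathbb R^N$.*

Proof. The index sets here are those of the new model. Constraints in $\mathscr P^<(\theta^*)$ are negative on $\operatorname{ri}Q$, and remain negative at nearby points and inputs. So only those in $\mathscr P^=(\theta^*)$ need attention. We treat each set $S'$ separately.

In case (a), these constraints hold on $Q$ for every $\theta\in S'$. Take $B_\theta y=y$.

In case (b), choose a simplex $\Sigma$ with $Q\subset\Sigma\subset\operatorname{aff}Q$. Its vertices $s_i$ lie in $G^=(\theta^*)$, so there are points $s_i(\theta)\in G^=(\theta)$ tending to $s_i$. Define $B_\theta s_i=s_i(\theta)$. By the definition of $R_2$, the constraints in $\mathscr P^=(\theta^*)$ hold at each $s_i(\theta)$. By convexity they hold on $B_\theta\Sigma$.

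In case (c), let $y$ be interior to a simplex with vertices $s_i\in\operatorname{int}Q$, and choose $s_i(\theta)$ as before. Eventually $s_i(\theta)\in Q\cap G^=(\theta)$, and the definition of $R_4$ then gives $s_i(\theta)\in G(\theta)$. Since $y$ eventually lies in the convex hull of these points, $B_\theta y=y$ works. ■

Our examples have variables $(x,\eta)\in\mathbb R^d\times\mathbb R^r$, and $\theta^*=0$. Call such a model *homogeneous* if $I$ is a convex cone, the sets $F(u)$ with $u\in I$, $|u|=1$ are uniformly bounded, and

$$F(\rho u)=\{(x,\rho\eta):(x,\eta)\in F(u)\}\qquad(\rho\ge0,\ u\in I).$$

Then $F(0)=C\times\{0\}$, where $C$ is the common projection of the sets $F(u)$, and $I$ is a region of stability. We denote the fibre $\{\eta:(x,\eta)\in F(u)\}$ by $F(u)_x$. We also split $T_\theta=(\xi_\theta,\tau_\theta)$ and put $\xi=\xi_0$, so that $\xi Q=C$.

2.2. **Lemma.** *Suppose that a reformulation of a homogeneous model certifies a cone $S$, and let $u\in S$. Every sequence $\rho\downarrow0$ has a subsequence along which $\rho^{-1}\tau_{\rho u}B_{\rho u}$ converges to an affine map $\ell_u:\operatorname{aff}Q\to\mathbb R^r$. Every such limit satisfies*

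$$\{(\xi y,\ell_uy):y\in Q\}\subset F(u).\tag{2.1}$$

*For a Slater reformulation, equality holds in (2.1).*

Proof. For $y\in\operatorname{ri}Q$ and small $\rho$, Lemma 2.1 gives

$$(\xi_{\rho u}B_{\rho u}y,\ \rho^{-1}\tau_{\rho u}B_{\rho u}y)\in F(u).$$

The maps in question are thus bounded on an affine basis chosen in $\operatorname{ri}Q$, so a subsequence converges. Since $F(u)$ is closed, (2.1) follows.

In the Slater case, $\rho^{-1}\tau_{\rho u}\to\ell_u$ uniformly on bounded subsets of $\mathbb R^N$. Given $(x,\eta)\in F(u)$, choose $y_\rho\in G(\rho u)$ with $T_{\rho u}y_\rho=(x,\rho\eta)$. A limit point $y$ of these points lies in $Q$ and satisfies $(\xi y,\ell_uy)=(x,\eta)$. ■

## 3. HOW FAR THE REGION $Z$ EXTENDS

Over a polytope, $Z$ accounts for all stable perturbations.

3.1. **Theorem.** *Let $F(\theta^*)$ be a polytope with $v$ vertices and codimension $r$, and let $S$ be a region of stability. Then there is a reformulation on $S$ with $v+r-1$ variables for which $S\subset M(\theta^*)\subset Z(\theta^*)$ near $\theta^*$. It is linear if the model is linear, and continuous if $F$ is continuous on $S$.*

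Proof. Let $e_1,\dots,e_v$ be the vertices, and let $e_j(\theta)$ be the point of $F(\theta)$ nearest to $e_j$. Let $W$ be the $r$-dimensional subspace orthogonal to $\operatorname{aff}F(\theta^*)$. The new variable ranges over the affine space

$$\Big\{(\lambda,w)\in\mathbb R^v\times W:\sum\lambda_j=1\Big\},$$

of dimension $v+r-1$. Put

$$T_\theta(\lambda,w)=\sum\lambda_je_j(\theta)+w,$$

and let $\Delta$ be the simplex given by $\lambda\ge0$, $w=0$.

Let $h(\theta)$ be the Hausdorff distance between $F(\theta)$ and $F(\theta^*)$. Every point of $F(\theta)$ is within $2h(\theta)$ of $T_\theta\Delta$. Since $T_{\theta^*}$ is onto, the linear parts of the nearby maps $T_\theta$ have right inverses of norm at most some constant $c$. Hence every point of $F(\theta)$ has a preimage within $2ch(\theta)$ of $\Delta$. The constraints

$$f^i(T_\theta(\lambda,w),\theta)\le0\quad(i\in\mathscr P),\qquad \lambda_j\ge-2ch(\theta)\quad(1\le j\le v)$$

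therefore give $T_\theta G(\theta)=F(\theta)$. At $\theta^*$ they force $\lambda\ge0$ and $w=0$. Since $T_\theta\Delta\subset F(\theta)$, we obtain $G(\theta^*)=\Delta\subset G(\theta)$. ■

In the worst case none of these variables can be saved, even with the help of $R_2$ and $R_4$.

3.2. **Lemma.** *In a homogeneous model, let $e_1,\dots,e_k\in C$ and $u_1,\dots,u_k\in I$. Suppose that each fibre $F(u_i)_{e_j}$ is a single point, and that the first coordinates $m_{ij}$ of these points form a nonsingular matrix. Then every reformulation certifying $I$ satisfies*

$$N\ge k-1+\dim F(u)_{e_1}\qquad\text{for all }u\in I .$$

Proof. Let $\varphi_i$ be the first component of $\ell_{u_i}$. By (2.1), it equals $m_{ij}$ on the nonempty set $\{y\in Q:\xi y=e_j\}$. Hence $\varphi_1,\dots,\varphi_k$ are linearly independent on $Q$.

Fix $u$, and take a sequence $\rho\downarrow0$ along which $N'=\dim G(\rho u)$ is constant. By John's ellipsoid theorem, $G(\rho u)=A_\rho Q_\rho$, where $A_\rho$ is affine and the convex body $Q_\rho\subset\mathbb R^{N'}$ lies between the balls of radii $1$ and $N$ about the origin. The affine map

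$$L_\rho=(\xi_{\rho u}A_\rho,\ \rho^{-1}\tau_{\rho u}A_\rho)$$

sends $Q_\rho$ onto $F(u)$. Thus both $A_\rho$ and $L_\rho$ are bounded. Along a subsequence, $Q_\rho\to Q'$, $A_\rho\to A$ and $L_\rho\to L$. Then $AQ'=Q$ and $LQ'=F(u)$, and the $x$-component of $L$ is $\xi A$.

The $k$ affine functions $\varphi_iA$ on $\mathbb R^{N'}$ are linearly independent, so their gradients span at least $k-1$ dimensions. All of them are constant on $Y=\{y\in Q':\xi Ay=e_1\}$. Hence $\dim Y\le N-k+1$. But $L$ maps $Y$ onto $\{e_1\}\times F(u)_{e_1}$. ■

3.3. **Theorem.** *Let $C\subset\mathbb R^d$ be a convex body and let $r\ge1$. There is a convex model with two inputs, with $F$ continuous on $I=\mathbb R^2$ and $F(0)=C\times\{0\}\subset\mathbb R^{d+r}$, such that:*

(i) *if $C$ is a polytope with $v$ vertices, then every reformulation certifying $I$ has at least $v+r-1$ variables;*

(ii) *if $C$ is not a polytope, then no reformulation certifies $I$.*

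Proof. Take all the extreme points of $C$ in case (i), and a countably infinite set of them in case (ii). Choose $c\in\mathbb R^d$ so that $c^Tx$ has distinct values at these points. With $\alpha_+=\max\{\alpha,0\}$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^r$, put

$$F(\theta)=\operatorname{conv}\{(x,(\theta_1c^Tx-\theta_2)_+\mathbf 1):x\in C\}+\big(\{0\}\times(-\theta_1)_+[0,1]^r\big).$$

This mapping is continuous. The constraint $\operatorname{dist}((x,\eta),F(\theta))\le0$ makes it the feasible set mapping of a homogeneous model.

Order any $k$ of the chosen points so that $c^Te_1<\dots<c^Te_k$. Put $u_i=(1,t_i)$, with $t_i$ slightly smaller than $c^Te_i$. Since $e_j$ is extreme, $F(u_i)_{e_j}$ is the single point $(c^Te_j-t_i)_+\mathbf 1$. The matrix $(m_{ij})$ is triangular with positive diagonal. For $u=(-1,0)$, the fibre over $e_1$ is $[0,1]^r$. Lemma 3.2 gives $N\ge k+r-1$, which proves both claims. ■

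Together with the observation after Definition 1.2, the two theorems give a characterization.

3.4. **Corollary.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. All regions of stability of all convex models with $F(\theta^*)=K$ can be certified if, and only if, $K$ has interior points or is a polytope.* ■

The obstruction also occurs in small explicit models. The next two examples use the Fortet–McCormick linearization of products.

3.5. Example. Let $d\ge2$ and $I=\{(\theta_0,\dots,\theta_d):|\theta_i|\le\theta_0\}$. Write $b_i=(\theta_0+\theta_ix_i)/2$, and take the constraints

$$-1\le x_i\le1,\quad \eta\le b_i\quad(1\le i\le d),\qquad \eta\ge0,\qquad \eta\ge\sum b_i-(d-1)\theta_0 .$$

The value $\eta=\min b_i$ is always feasible, and the model is homogeneous. For vertices $e,e'$ of the cube, $F(1,e)_{e'}$ is $\{1\}$ if $e=e'$ and $\{0\}$ otherwise. Also $F(1,0)_e=[0,\frac12]$.

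This bilinear model has $d+1$ variables and $3d+2$ constraints. By Lemma 3.2 and Theorem 3.1, certifying $I$ takes exactly $2^d$ variables. Thus the cost is exponential already in codimension one, the first case excluded by the interior hypothesis on $R_4$.

3.6. Example. Two inputs suffice for exponential growth in linear models. Let $0\le\theta_1\le\theta_0$ and $x\in[0,1]^d$, and impose

$$0\le\eta_i\le\eta_0,\quad 0\le\theta_0x_i-\eta_i\le\theta_0-\eta_0\quad(1\le i\le d),\qquad \theta_0\eta_0+\theta_1\sum_{i=1}^d2^{-i}\eta_i=\theta_0^2 .$$

For $\theta=(1,t)$, the values $\eta_0=(1+t\sum2^{-i}x_i)^{-1}$ and $\eta_i=x_i\eta_0$ are feasible. When $x$ is a vertex, they are the only feasible values. The model is homogeneous, and $2^d$ distinct positive values of $t$ give a Cauchy matrix $(m_{ij})$, up to scaling of the rows. Hence $N\ge2^d-1$.

3.7. Example. For $x,\theta\in\mathbb R^2$ and $\eta\in\mathbb R$, take the linear and convex quadratic constraints

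$$|x|^2\le1,\qquad \pm\theta^Tx\le\eta,\qquad \eta^2+(\theta_1x_2-\theta_2x_1)^2\le|\theta|^2 .$$

The value $\eta=|\theta^Tx|$ is feasible for $|x|\le1$, and it is the only feasible value for $|x|=1$. The model is homogeneous. For pairwise nonparallel $u$, the functions $|u^Tx|$ on the circle have different corners, so they are linearly independent. Lemma 3.2 therefore applies with every $k$, and no reformulation certifies $\mathbb R^2$.

## 4. A LOWER BOUND FOR SLATER'S CONDITION

We now start inside $Z$ and ask for Slater's condition. Let $r\ge1$, $p\ge2$ and $q=p-1$. The model has inputs in $I=\{(\theta_0,\dots,\theta_q):|\theta_i|\le\theta_0\}$, variables $x=(a,w)$ and $\eta\in\mathbb R^r$, and constraints

$$\begin{gathered}a\in[0,1]^r,\qquad w\in[-1,1]^q,\\ |\eta_j|\le3\theta_0a_j,\qquad \eta_j\le3\theta_0-|\theta_0w_i-\theta_i|\qquad(1\le j\le r,\ 1\le i\le q).\end{gathered}\tag{4.1}$$

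Each inequality with an absolute value stands for two bilinear inequalities. The model is homogeneous, with $d=r+q$ and $n=d+r$. Since $\eta=0$ is always feasible, $M(0)=Z(0)=I$.

The first lemma is a borderline Sard estimate of a known type; compare [2]. We include its proof.

4.1. **Lemma.** *Let $W\subset[0,1]^{2q}$, and let $\psi:W\to\mathbb R^q$ satisfy $|\psi(a)-\psi(b)|\le c|a-b|^2$. Then $\psi(W)$ has Lebesgue measure zero.*

Proof. Extending $\psi$ by continuity, we may take $W$ compact. Fix an integer $m$. Divide the unit cube into cubes of side $\delta$, and each of these into $m^{2q}$ equal subcubes. Call a cube *full* if all its subcubes meet $W$.

Two points of $W$ in a full cube are joined by a chain in $W$ of $O(m)$ steps, each of length $O(\delta/m)$. Their images are therefore $O(\delta^2/m)$ apart. The full cubes together contribute measure $O(m^{-q})$, with a constant depending only on $c$ and $q$.

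Every other cube meeting $W$ has a subcube inside the set $\{a:0<\operatorname{dist}(a,W)\le\sqrt{2q}\,\delta\}$, whose measure tends to zero with $\delta$. There are thus $o(\delta^{-2q})$ such cubes, and each contributes $O(\delta^{2q})$. Let $\delta\to0$, and then $m\to\infty$. ■

4.2. **Lemma.** *Let $E\subset\mathbb R^q$ have positive outer measure. Suppose that vectors $z_t\in\mathbb R^k$, $\zeta_t\in\mathbb R^k\setminus\{0\}$ and $\alpha_t\in\mathbb R^q$ satisfy*

$$\zeta_t^T(z_t-z_s)+\alpha_t^T(t-s)\ge\|t-s\|_\infty\qquad(s,t\in E).$$

*Then $k\ge2q+2$.*

Proof. Since $\zeta_t\ne0$, for each $t$ there is a rational $k\times q$ matrix $A$ with $\|A^T\zeta_t-\alpha_t\|_1\le\frac12$. By countable subadditivity, we may shrink $E$, keeping its outer measure positive, so that one matrix $A$ serves every $t$. In the same way, we may assume that $\zeta_t$ and $z_t'=z_t+At$ have norms at most some $\Lambda$. With $\nu_t=\zeta_t/|\zeta_t|$ we obtain

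$$\nu_t^T(z_t'-z_s')\ge\|t-s\|_\infty/(2\Lambda).\tag{4.2}$$

We use Minty's parametrization [9] and put $b_t=z_t'+\nu_t$. Let $D$ be the sum of the unit ball and the closed convex hull of the points $z'_t$. By (4.2), $b_t$ maximizes $\nu_t^Tb$ over $b\in D$, so it lies on the boundary of $D$. Moreover,

$$|b_t-b_s|^2\ge4(\nu_t-\nu_s)^T(z_t'-z_s')\ge\frac4\Lambda\|t-s\|_\infty .$$

If $k\le2q+1$, the boundary of the convex body $D$ is a finite union of Lipschitz images of $[0,1]^{2q}$. Compose these parametrizations with the map $b_t\mapsto t$. Lemma 4.1 then shows that $E$ has measure zero, a contradiction. ■

4.3. **Theorem.** *Let $S\subset I$ be a convex cone with interior points. For every Slater reformulation of the model (4.1) on $S$:*

(i) $N\ge n+r(2p-1)$;

(ii) *the map $\theta\mapsto T_\theta$ is neither Lipschitz nor semialgebraic on any neighbourhood of $0$ in $S$.*

Proof. Choose an open ball $E\subset\mathbb R^q$ with $\{1\}\times E\subset S$. For $t\in E$, let $\ell_t=(\ell_t^1,\dots,\ell_t^r)$ be given by Lemma 2.2 for $u=(1,t)$. Through $\xi$, we regard $a$ and $w$ as affine functions on $\mathbb R^N$.

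(i) Let $\mathbf e_j$ be the $j$-th unit vector of $\mathbb R^r$, and let $Q_j$ be the part of $Q$ on which $a=\mathbf e_j$. By (2.1) and (4.1),

$$\ell_t^i=0\quad(i\ne j),\qquad \ell_t^j\le3-\|w-t\|_\infty\qquad\text{on }Q_j .\tag{4.3}$$

Among the functions $\ell_t^j$, $t\in E$, choose a maximal family whose restrictions to $Q_j$ are linearly independent modulo affine functions of $w$. Let it have $k_j$ members, and collect them into a vector function $z$. Then

$$\ell_t^j=\zeta_t^Tz+\alpha_t^Tw+\beta_t\qquad\text{on }Q_j$$

for suitable coefficients.

Both $(\mathbf e_j,t,3\mathbf e_j)$ and $(\mathbf e_j,t,0)$ belong to $F(1,t)$, and equality holds in (2.1). Hence $\ell^j_t$ is not a function of $w$ on $Q_j$, so $\zeta_t\ne0$. For the same reason there is $y_t\in Q_j$ with $w(y_t)=t$ and $\ell_t^j(y_t)=3$. By (4.3),

$$\ell_t^j(y_t)-\ell_t^j(y_s)\ge\|t-s\|_\infty .\tag{4.4}$$

Lemma 4.2, with $z_t=z(y_t)$, gives $k_j\ge2q+2=2p$.

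The $r$ chosen families, the $d$ components of $\xi$ and the constant $1$ are together linearly independent. Indeed, restrict a linear relation among them to $Q_j$. By (4.3), the families other than the $j$-th vanish there, so the coefficients of the $j$-th family are zero. This holds for every $j$. The remaining coefficients vanish because $\xi Q=C$ has interior points. Therefore $N\ge d+2pr=n+r(2p-1)$.

(ii) We first show that, in either case, the maps $\ell_t$ can be chosen to be Lipschitz in $t$ on an infinite set $E'\subset E$.

If $T_\theta$ is Lipschitz, then the maps $t\mapsto\rho^{-1}\tau_{\rho(1,t)}$ have a common Lipschitz constant. Take $E'$ countably infinite and use one diagonal sequence $\rho\downarrow0$ for all $t\in E'$.

If $T_\theta$ is semialgebraic, then $\rho^{-1}\tau_{\rho(1,t)}$ is bounded and semialgebraic for small $\rho$, so it has a limit as $\rho\downarrow0$. This limit is semialgebraic in $t$, and hence Lipschitz on some ball $E'$.

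Now take $j=1$, and add (4.4) to the same inequality with $s$ and $t$ exchanged:

$$(\nabla\ell_t^1-\nabla\ell_s^1)^T(y_t-y_s)\ge2\|t-s\|_\infty .$$

It follows that $|y_t-y_s|$ is bounded below by a positive constant for distinct $s,t\in E'$. This is impossible in the bounded set $Q$. ■

The theorem limits what reformulation can do for Theorems 5.1 and 6.1 of [6]. Those results assume that $F^=$ is lower semicontinuous. Their index condition forces $\mathscr P^=(\theta^*)\subset\mathscr P^=(\theta)$, and so $\theta\in R_2(\theta^*)$. Moreover, on each of their regions, either $F(\theta^*)\subset F^=(\theta)$ or $F(\theta)\subset F^=(\theta^*)$.

4.4. **Corollary.** *Let $S$ be as in Theorem 4.3. Suppose that a reformulation of (4.1) on $S$ has $S\subset R_2(0)$, and that $G^=$ has affine values and is lower semicontinuous at $0$. Then conclusion (i) holds. If also, for each $\theta\in S$, either $G(0)\subset G^=(\theta)$ or $G(\theta)\subset G^=(0)$, then conclusion (ii) holds.*

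Proof. The set $G(\theta)$ has interior points relative to $G^=(\theta)$, so $G^=(\theta)=\operatorname{aff}G(\theta)$. On $R_2$, all points of $G^=(\theta)$ satisfy the new constraints indexed by $\mathscr P^=(0)$. A limit point $y$ of such points satisfies those constraints at $\theta=0$. A segment from a point of $\operatorname{ri}Q$ to $y$ therefore has an initial piece in $Q$, so $y\in\operatorname{aff}Q$.

Together with lower semicontinuity, this shows that the affine sets $G^=(\theta)$ converge to $\operatorname{aff}Q$. The orthogonal projection $\Pi_\theta:\operatorname{aff}Q\to G^=(\theta)$ is thus eventually bijective and tends to the identity. The maps $T_\theta\Pi_\theta$ and the constraints $g^j(\Pi_\theta y,\theta)\le0$, $j\in\mathscr P^<(0)$, form a Slater reformulation with at most $N$ variables.

Under the further hypothesis, the two affine sets are nested and have equal dimensions. Hence $\Pi_\theta$ is the identity, and Theorem 4.3(ii) applies to a restriction of $T_\theta$. ■

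## 5. A MATCHING CONSTRUCTION FOR BILINEAR MODELS

In view of Theorem 4.3(ii), a general construction must use an irregular function of the input. The next lemma is a one-sided embedding of the kind introduced by Assouad [1]; see also [5]. We claim no novelty for it, but give a proof because the exact dimension matters.

5.1. **Lemma.** *For every $q\ge1$ there is a continuous map $\gamma_0:\mathbb R^q\to\mathbb R^{2q+1}$ such that $\gamma_0(0)=0$ and $|\gamma_0(t)-\gamma_0(s)|^2\ge|t-s|$ whenever $|t-s|\le1$.*

Proof. Let $H\ge4$. Join the segments $\{4j\}\times[3-H,H-3]$, $j\in\mathbb Z$, by semicircles of radius $2$, alternately at the top and at the bottom. Arc length $u$ along this curve and signed normal distance $w$ define a map $\sigma:\mathbb R\times[-1,1]\to\mathbb R\times[-H,H]$. With $\kappa=(H-3+\pi)/2\ge H/2$, it satisfies

$$c\min\{|a-b|,1\}\le|\sigma(a)-\sigma(b)|\le2|a-b|,\qquad|\sigma_1(u,w)-u/\kappa|\le5,$$

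where $0<c\le1$ does not depend on $H$. For the first inequality, note that the image is a chain of rectangles and half-annuli. Nonconsecutive pieces are at least $2$ apart, and on two consecutive pieces $\sigma^{-1}$ is Lipschitz with an absolute constant. A strip of half-width $\omega\ge1$ is folded in the same way by the map $a\mapsto\omega\sigma(a/\omega)$.

Let $X=\mathbb R^q\times[-1,1]^{q+1}$, with coordinates $u_1,\dots,u_q,w_0,\dots,w_q$. For each of the $m=q(q+1)$ pairs $(i,j)$ in turn, fold in the plane $(u_i,w_j)$, using the current half-width in $w_j$. Each $u_i$ is compressed $q+1$ times, and each $w_j$ is widened $q$ times. Finally, divide all coordinates by $H^q$. The result is a map $\Phi:X\to X$ with

$$\lambda\min\{|a-b|,1\}\le|\Phi(a)-\Phi(b)|\le2^mH^{-q}|a-b|,\qquad|U\Phi(a)-Ua/\mu|=O(1/H).$$

Here $U$ is the projection onto the $u$-coordinates, $\lambda=c^mH^{-q}$ and $\mu=H^q\kappa^{q+1}$. Observe that $\lambda^2\mu\ge c^{2m}2^{-q-1}H$. Fix $H$ so large that $\lambda^2\mu\ge1$ and $\mu\ge2$, that $\Phi$ is a contraction, and that the error term is at most $1$.

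The continuous maps $\phi:\mathbb R^q\to X$ with $|U\phi(t)-t|\le2$ form a complete space in the uniform metric. The operator $\phi\mapsto\Phi(\phi(\mu\,\cdot))$ is a contraction of this space into itself. Its fixed point satisfies $\phi(t)=\Phi^j(\phi(\mu^jt))$ for all $j\ge0$.

For $0<|t-s|\le1$, take the least $j$ with $\mu^j|t-s|\ge5$. Then $|\phi(\mu^jt)-\phi(\mu^js)|\ge1$, so

$$|\phi(t)-\phi(s)|^2\ge\lambda^{2j}\ge\mu^{-j}\ge\frac{|t-s|}{5\mu}.$$

Put $\gamma_0=\sqrt{5\mu}\,(\phi-\phi(0))$. ■

Call $l\ne0$ an *interior direction* of $Z(\theta^*)$ if $\theta^*+\rho u\in Z(\theta^*)$ for all $u$ near $l$ and all small $\rho>0$.

5.2. **Theorem.** *Let a bilinear model have $p\ge2$ inputs, and let $F(\theta^*)$ have codimension $r\ge1$. Assume that no $f^i$ with $i\in\mathscr P^=(\theta^*)$ vanishes identically on $F(\theta^*)\times\mathbb R^p$. Let $l$ be an interior direction of $Z(\theta^*)$. Then, for some $\delta>0$, the model has a continuous Slater reformulation with $n+r(2p-1)$ variables on the part near $\theta^*$ of the cone*

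$$S=\{\theta^*+\rho(l+t):\rho\ge0,\ t\perp l,\ |t|\le\delta\}.$$

Proof. Choose coordinates so that $\theta^*=0$ and $F(0)=C\times\{0\}\subset\mathbb R^d\times\mathbb R^r$, with $0\in\operatorname{int}C$. For $i\in\mathscr P^=(0)$ we can write

$$f^i(x,\eta,\theta)=(b_i+c_i(\theta))^T\eta-h_i(x,\theta),$$

where $c_i$ and $h_i$ are linear in $\theta$, and $h_i$ is affine in $x$. If $b_i^T\eta\le0$ for all these $i$, then $(0,\varepsilon\eta)\in F(0)$ for small $\varepsilon>0$, and so $\eta=0$.

Since $l$ is an interior direction, there is $\delta_0\in(0,1]$ such that $h_i(x,u)\ge0$ for $x\in C$ and $|u-l|\le2\delta_0$. If $h_i(0,l)$ were zero, then $h_i(\cdot,l)$ would vanish on $C$, and hence $h_i(x,\cdot)$ would vanish for every $x\in C$. This is excluded, so $h_i(0,l)>0$.

For distinct $s,t$ of norm at most $\delta_0/2$, the point $t$ lies on the segment from $s$ to $s+\delta_0(t-s)/|t-s|$. Nonnegativity at the far end of this segment gives

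$$h_i(x,l+t)\ge\Big(1-\frac{|t-s|}{\delta_0}\Big)h_i(x,l+s)\qquad(x\in C).\tag{5.1}$$

Identify $l^\perp$ with $\mathbb R^{p-1}$, and put $\gamma_1=\sqrt{2/\delta_0}\,\gamma_0$. Choose $0<\delta\le\delta_0/2$ so that $|\gamma_1(t)|^2\le\frac12$ for $|t|\le\delta$. The unit vectors

$$\gamma(t)=\Big(\gamma_1(t),\sqrt{1-|\gamma_1(t)|^2}\Big)\in\mathbb R^{2p}$$

then satisfy

$$0\le\gamma(s)^T\gamma(t)=1-\tfrac12|\gamma(t)-\gamma(s)|^2\le1-\frac{|t-s|}{\delta_0}\qquad(|s|,|t|\le\delta).\tag{5.2}$$

Let $K(\rho,t)$ be the set of points $(x,\eta)$ with

$$\begin{aligned}(b_i+\rho\, c_i(l+t))^T\eta&\le h_i(x,l+t),&&i\in\mathscr P^=(0),\\ f^i(x,\rho\eta,\rho(l+t))&\le0,&&i\in\mathscr P^<(0).\end{aligned}$$

The map $(x,\eta)\mapsto(x,\rho\eta)$ sends $K(\rho,t)$ onto $F(\rho(l+t))$. For $|t|\le\delta$, the sets $K(0,t)$ are uniformly bounded, and the origin satisfies their inequalities with uniform slack.

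For small $\rho$, the gauge of $K(\rho,t)$ is thus the maximum of zero and finitely many linear forms, whose coefficients are smooth in $(\rho,t)$. Consequently, for some constant $c$ and all small $\rho$,

$$K(\rho,t)\subset(1+c\rho)K(0,t).\tag{5.3}$$

The new variable is $y=(x,Y)$, where $Y$ is an $r\times2p$ matrix. It has $d+2pr=n+r(2p-1)$ components. Let $\Lambda$ bound the norms of the points of all the sets $K(0,t)$, and define

$$L_t(x,Y)=(x,Y\gamma(t)),\qquad Q=\{(x,Y):\|Y\|\le\Lambda,\ L_t(x,Y)\in K(0,t)\text{ for all }|t|\le\delta\}.$$

This is a compact convex neighbourhood of the origin. We claim that

$$L_sQ=K(0,s)\qquad(|s|\le\delta).\tag{5.4}$$

Given $(x,\eta)\in K(0,s)$, take $Y=\eta\gamma(s)^T$. Then $\|Y\|\le\Lambda$ and $Y\gamma(s)=\eta$. For any $t$ and $i\in\mathscr P^=(0)$, the inequalities (5.1) and (5.2) give

$$b_i^TY\gamma(t)=(\gamma(s)^T\gamma(t))\,b_i^T\eta\le(\gamma(s)^T\gamma(t))\,h_i(x,l+s)\le h_i(x,l+t).$$

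The other inequalities of $K(0,t)$ say only that $x\in C$. Hence $(x,Y)\in Q$, which proves (5.4).

Write $\|\cdot\|_K$ for the gauge of a set $K$. For $\theta=\rho(l+t)$, put

$$T_\theta(x,Y)=(x,\rho Y\gamma(t)),\qquad g(y,\theta)=\max\Big\{\frac{\|y\|_Q}{1+c\rho},\ \|L_ty\|_{K(\rho,t)}\Big\}-1 .$$

Both expressions are continuous in $(y,\rho,t)$. At $\rho=0$ neither depends on $t$, since (5.4) gives $g=\|y\|_Q-1$ there. So both are continuous in $(y,\theta)$, also at the vertex of $S$.

The single constraint $g\le0$ is convex in $y$, with $G(0)=Q$ and $g(0,0)=-1$. By (5.3) and (5.4), $L_tG(\theta)=K(\rho,t)$. Therefore $T_\theta G(\theta)=F(\theta)$. ■

The model (4.1) meets the hypotheses of Theorem 5.2 for every $l\in\operatorname{int}I$. For that model, on a sufficiently narrow cone around $l$, the least number of additional variables is thus exactly $r(2p-1)$.

## 6. COMPARISON OF REFORMULATIONS

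Membership of $Z$ alone does not guarantee a Slater reformulation of any size.

6.1. Example. Let $I=\{0\le\theta_1\le\theta_0\}$, and take the linear constraints

$$0\le x\le1,\qquad0\le\eta\le\theta_0,\qquad\theta_1\eta\le\theta_0^2x .$$

The model is homogeneous, and $M(0)=Z(0)=I$. Suppose that it has a Slater reformulation on $I$. For $0<t\le1$, Lemma 2.2 with $u=(1,t)$ gives $\ell_t$ and a point $y_t\in Q$ with $\xi y_t=t$ and $\ell_ty_t=1$.

Along a sequence $t\to0$ we have $y_t\to y\in Q$, with $\xi y=0$. By (2.1), $\ell_ty=0$ for every $t>0$. But the functions $\ell_t$ are bounded by $1$ on the convex body $Q$, so they have a common Lipschitz constant. This is a contradiction. ■

Hence the following classes of regions are strictly nested, even when arbitrarily many variables are allowed:

$$\{\text{regions with a Slater reformulation}\}\subsetneq\{\text{regions that can be certified}\}\subsetneq\{\text{regions of stability}\}.$$

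Examples 6.1 and 3.7 separate the classes with two inputs and in codimension one.

For polytopes of codimension $r\ge1$ the last two classes coincide, at a worst-case cost of exactly $v+r-1$ variables. On the cones of Theorem 5.2, the step from $Z$ to Slater's condition costs exactly $r(2p-1)$ additional variables in the worst case. We have not determined that cost on a cone prescribed in advance.
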